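# Contrastive Identification: Learning Censored Linear Dynamics and Truncated Regression without Knowing the Survival Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear dynamical system is censored when its state is recorded only while it lies in a set $S$. Existing guarantees for identifying such a system need a membership oracle for $S$, and existing methods for an unknown $S$ need the set to be simple. We remove both requirements by contrasting real transitions with mismatched ones, which cancels $S$.

Consider a stable system in $\mathbb R^d$ and an arbitrary unknown measurable set, with constant stability and survival parameters. For $\varepsilon\ge e^{-\sqrt d}$, we estimate the system matrix to Frobenius error $\varepsilon$ from one trajectory, with trajectory length and running time $d^{O(\log(1/\varepsilon))}$. We prove that every estimator needs length $d^{\Omega(\log(1/\varepsilon))}$, even if 99% of the states are recorded. For truncated regression with a scalar response, the same contrast gives a convex program. Under an overlap condition on the covariates, it recovers the slopes from $\tilde O(d/(\alpha^2\varepsilon^2))$ samples for any unknown set of survival probability $\alpha$. This rate is optimal up to logarithms even when the set is known.

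## 1 Introduction

Measurements are often lost because of their own values: a sensor saturates, or a tracked object moves behind an obstacle. Estimation from such data is a classical problem for regression (Tobin, 1958) and for time series (Zeger and Brookmeyer, 1986). Efficient high-dimensional algorithms now exist for Gaussian estimation, linear regression (Daskalakis et al., 2018, 2019) and linear dynamical systems (Plevrakis, 2021). All of them query a membership oracle for the survival set $S$.

The analyst often has no such oracle. Work on this case assumes that $S$ belongs to a simple class (Kontonis et al., 2019; Lee et al., 2024; Kouridakis et al., 2026). The usual reason is that a Gaussian mean cannot be estimated under an arbitrary unknown truncation (Daskalakis et al., 2018). That result concerns a location parameter, whereas a system matrix describes how one variable depends on another. This leaves a question:

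*Can a linear system be identified when nothing is known about the set that censors it, and how much data does this take?*

Our starting point is the temporal contrastive method of Qiu et al. (2022). They learn a low-rank transition kernel by classifying real next states against negative samples. The classifier targets a density ratio, so no normalizing constant enters the loss. In our problem the observed transition has density

$$P_S(y\mid x)=1_S(y)\,\varphi(y-Ax)/D(x),$$

where $\varphi$ is the standard Gaussian density and $D(x)$ is a normalizer. Both $1_S$ and $D$ are unknown. If the negative sample is the next state of another observed transition, both cancel:

$$\frac{P_S(y\mid x)\,P_S(y'\mid x')}{P_S(y'\mid x)\,P_S(y\mid x')}=\exp\big((y-y')^\top A(x-x')\big),\qquad y,y'\in S.\tag{1}$$

For a scalar response, (1) is enough. For a $d$-dimensional state there are two obstacles. First, the exponent in (1) is typically of order $d$, so the classification task is nearly noiseless and says little about $A$. Informative negatives need $x'$ close to $x$, and a trajectory of subexponential length has no such pairs. Second, if a fitted model supplies these negatives, we need its derivatives, although it was trained on a set that may have empty interior. We handle the first obstacle with a low-rank model of the unnormalized transition and the second with an anti-concentration inequality for polynomials.

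**Contribution.** We prove three results.

1. Censored linear dynamics can be learned under an arbitrary unknown set in quasi-polynomial time (Theorem 4.1). To our knowledge, no finite-sample guarantee was previously known in this generality.
2. The exponent $\log(1/\varepsilon)$ is optimal for all estimators, efficient or not (Theorem 4.2). The sample complexity is therefore $d^{\Theta(\log(1/\varepsilon))}$.
3. The slopes of a truncated regression can be learned under an arbitrary unknown set at the minimax rate of the known-set problem, up to logarithms (Theorem 3.1).

**Related Work.** Plevrakis (2021) learns censored dynamics from $\tilde O(d^2/\varepsilon^2)$ steps with a membership oracle, and allows the sets to vary with time. For an unknown set, Lee et al. (2024), extending Kontonis et al. (2019), learn a truncated Gaussian in time $d^{\mathrm{poly}(\Gamma(S)/\varepsilon)}$, where $\Gamma(S)$ is the Gaussian surface area. One can apply their algorithm to consecutive pairs of states. Our exponent is logarithmic in $1/\varepsilon$ and does not depend on the complexity of $S$. For general truncated Gaussians, statistical query algorithms cannot achieve such an exponent (Diakonikolas et al., 2024). The recent low-degree moment approach of arXiv:2612.08812 also restricts the set.

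For regression, Kouridakis et al. (2026) obtain $\mathrm{poly}(dk/\varepsilon)$ time when $S$ is a union of $k$ intervals. We need no bound on $k$ and obtain the optimal rate. Their assumptions also allow an intercept to be estimated, which is impossible for arbitrary sets.

Several of our ingredients are known. Contrastive estimation of unnormalized models is due to Gutmann and Hyvärinen (2010). The cancellation (1) and the scalar loss of Section 3 are the pairwise likelihood of Kalbfleisch (1978) and Liang and Qin (2000); see also Chen (2007) and the high-dimensional analysis of Ning et al. (2017). In the scalar case our contribution is only the sharp rate in terms of the survival probability. Rhodes et al. (2020) discuss the failure of easy negatives, and Ceylan and Gutmann (2018) obtain a score-matching loss from nearby negatives. Our weighting resembles the weighted average derivatives of Powell et al. (1989). Lemma D.2 is a vector version of an inequality of Kane (2014).

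## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\partial F$ for the Jacobian of $F$. We put $s=1_S$ and $\sigma(t)=1/(1+e^{-t})$. The letters $C,c$ denote absolute constants that may change from line to line. Running time counts arithmetic operations.

**Truncated Regression.** A covariate $x\in\mathbb R^d$ is drawn from an unknown law, and $y=w^{*\top}x+\xi$ with independent $\xi\sim N(0,1)$. The learner receives independent copies of $(x,y)$ conditioned on $y\in S$, where $S\subseteq\mathbb R$ is measurable and unknown.

**Assumption 2.1 (Survival and Overlap).** We have $\Pr(y\in S)\ge\alpha$, $\|w^*\|\le\beta$ and $\mathbb E\|x\|^2\le X^2$, where $\beta,X\ge1$. There are $\lambda,p\in(0,1]$ and $R\ge0$ such that two independent *observed* covariates satisfy, for every unit vector $v$,

$$\Pr\big(|v^\top(x-x')|\ge\lambda,\ |w^{*\top}(x-x')|\le R\big)\ge p.$$

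**Censored Linear Dynamics.** The state follows $x_{t+1}=Ax_t+\xi_t$ with independent $\xi_t\sim N(0,I_d)$. It starts from the stationary law $N(0,\Sigma)$, where $\Sigma=A\Sigma A^\top+I$. At time $t$ the learner sees $x_t$ if $x_t\in S$ and a blank otherwise. The set $S\subseteq\mathbb R^d$ is measurable, fixed and unknown.

**Assumption 2.2 (Stability and Survival).** For known $\kappa\ge2$ and $\alpha>0$, we have $\Sigma\preceq\kappa I$ and $\Pr(x_0\in S,\ x_1\in S)\ge\alpha$.

The equation for $\Sigma$ then gives $\Sigma\succeq I$ and $\|A\|_{\rm op}\le\sqrt\kappa$.

## 3 Contrastive Learning for Truncated Regression

### 3.1 Algorithm

**Dataset for Contrastive Learning.** Group $2n$ observations into couples $(x_i,y_i),(x_i',y_i')$. The observed matching of responses to covariates is the positive example, and the swapped matching is the negative one. Let $z_i=(y_i-y_i')(x_i-x_i')$. Given the two covariates and the unordered responses, (1) shows that a matching with statistic $z$ has probability $\sigma(w^{*\top}z)$.

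**Contrastive Loss.** The algorithm returns any $\hat w$ that minimizes

$$\mathcal L_n(w)=\sum_{i=1}^n\log\big(1+e^{-w^\top z_i}\big)$$

over $\|w\|\le\beta$ to additive accuracy $1$. This convex program is solvable in polynomial time.

### 3.2 Main Result for Truncated Regression

**Theorem 3.1 (Sample Complexity).** *Let $\varepsilon,\delta\in(0,1)$. Under Assumption 2.1, we have $\|\hat w-w^*\|\le\varepsilon$ with probability at least $1-\delta$ whenever*

$$n\ \ge\ \frac{Ce^{6R^2}}{p^3\lambda^2}\cdot\frac{d}{\alpha^2\varepsilon^2}\,\log\frac{2n\beta X}{\alpha\varepsilon\delta}.$$

*Conversely, let $d\ge2$, $\alpha\le1/3$ and $\varepsilon\le1/10$. Success probability $2/3$ requires $cd/(\alpha^2\varepsilon^2)$ samples, even if $S$ is known, $(\lambda,R,p,\beta)=(\frac12,1,\frac12,1)$ and $X=C\sqrt d$.*

**Remark 3.2.** Suppose that $\mathrm{Cov}(x)\preceq I$ and that every one-dimensional marginal of $x$ has density at most $1$, as for isotropic log-concave laws. Chebyshev's inequality and the pigeonhole principle give $\Pr(|w^{*\top}(x-x')|\le1)\ge\sqrt\alpha/(10\beta)$. Also $\Pr(|v^\top(x-x')|<\lambda)\le2\lambda/\alpha$. Overlap therefore holds for every $S$ with $R=1$, $p=\sqrt\alpha/(20\beta)$ and $\lambda=\alpha^{3/2}/(40\beta)$, and the bound is polynomial in all parameters.

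## 4 Contrastive Learning for Censored Dynamics

### 4.1 Algorithm

Write $(x,y)$ for a stationary pair of consecutive states. Given a pilot estimate $A_0$, let $r=y-A_0x$ and define the unnormalized moments

$$D(x)=\mathbb E[s(y)\mid x],\qquad N(x)=\mathbb E[s(y)r\mid x],\qquad M(x)=\mathbb E[s(y)(rr^\top-I)\mid x].$$

Put $F=(D,N)$ and $W=(F,\partial F)$, and let

$$J=D\,\partial N-N\,\partial D,\qquad Q=DM-NN^\top.$$

**Contrastive Loss.** Letting $x'\to x$ in (1) gives $\nabla_x\log\frac{P_S(y\mid x)}{P_S(y'\mid x)}=A^\top(y-y')$. For a weight $\chi(x)\ge0$, we therefore consider

$$\mathcal L(A')=\mathbb E\Big[\chi(x)\iint_{S\times S}\Big\|\nabla_x\log\frac{P_S(y\mid x)}{P_S(y'\mid x)}-A'^\top(y-y')\Big\|^2\varphi(y-Ax)\varphi(y'-Ax)\,dy\,dy'\Big].$$

By Lemma 5.2 below, the normal equations of this loss are

$$\mathbb E[\chi(D^2I+Q)]\,A'=\mathbb E[\chi(J+D^2A_0)].\tag{2}$$

**Algorithmic Framework.** We fit $F$ by polynomials and solve an empirical version of (2). For sufficiently large absolute constants $C_0,C_1$, set

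$$k=\Big\lceil C_0\kappa\log\frac{\kappa}{\alpha\varepsilon}\Big\rceil,\quad n=\Big\lceil\Big(\frac{2dk}{\alpha}\Big)^{C_1k}\Big\rceil,\quad L=\frac{200\kappa^2}{\alpha^4},\quad m=\lceil\kappa\log(2\cdot10^4nd)\rceil.$$

**Algorithm 1 (Contrastive Identification).**

1. Take $3n$ pairs $(x,y)=(x_t,x_{t+1})$ at times $t=0,m+1,2(m+1),\dots$. Split them into three batches of size $n$, with empirical averages $\hat{\mathbb E}_1,\hat{\mathbb E}_2,\hat{\mathbb E}_3$.
2. Let $A_0$ minimize $\hat{\mathbb E}_1[s(x)s(y)\|y-A_0x\|^2]$.
3. Let $\hat F=(\hat D,\hat N)$ minimize $\hat{\mathbb E}_2[s(x)\|s(y)(1,r)-\hat F(x)\|^2]$ over polynomial maps of degree at most $k$.
4. Put $\hat W=(\hat F,\partial\hat F)$ and $\chi(x)=s(x)1\{\|\hat W(x)\|\le L\}$. Compute
$$\hat q=\hat{\mathbb E}_3[\chi\hat D^2],\qquad \hat J=\hat{\mathbb E}_3[\chi(\hat D\,\partial\hat N-\hat N\,\partial\hat D)],$$
$$\hat Q=\hat{\mathbb E}_3\big[\chi\big(\hat D\,s(y)(rr^\top-I)-\hat N\hat N^\top\big)\big].$$
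5. Return $\hat A=(\hat qI+\hat Q)^{-1}(\hat J+\hat qA_0)$.

Every term that involves a hidden state is multiplied by zero, so all steps can be computed from the censored trajectory.

### 4.2 Main Result for Censored Dynamics

**Theorem 4.1 (Sample Complexity).** *Let $\varepsilon\in(0,1)$. Under Assumption 2.2, Algorithm 1 satisfies $\|\hat A-A\|\le\varepsilon$ with probability at least $0.9$. Its trajectory length and running time are $(2dk/\alpha)^{O(k)}$, where $k=O(\kappa\log(\kappa/(\alpha\varepsilon)))$.*

**Theorem 4.2 (Lower Bound).** *For every $\alpha\in(0,1)$ there are $d_0,\varepsilon_0>0$ such that the following holds for $d\ge d_0$ and $e^{-\sqrt d}\le\varepsilon\le\varepsilon_0$. Suppose an estimator achieves $\|\hat A-A\|_{\rm op}\le\varepsilon$ with probability at least $2/3$ on every $(A,S)$ satisfying Assumption 2.2 with $\kappa=2$. Then its trajectory length exceeds $d^{\log(1/\varepsilon)/25}$.*

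For fixed $\kappa$ and $\alpha$, this range of $\varepsilon$ gives $k=O(\sqrt d)$. The two theorems then show that the sample complexity is $d^{\Theta(\log(1/\varepsilon))}$.

## 5 Theoretical Analysis

This section states the main lemmas and outlines the arguments. The appendices contain the complete proofs.

### 5.1 Analysis for Truncated Regression

Let $h^2(a,b)=1-\sqrt{\sigma(a)\sigma(b)}-\sqrt{\sigma(-a)\sigma(-b)}$ be the squared Hellinger distance between two label distributions, and let $H(w)=\mathbb E\,h^2(w^\top z,w^{*\top}z)$.

**Lemma 5.1 (Label Recovery).** *With probability at least $1-\delta$, some $\tilde w$ with $\|\tilde w-\hat w\|\le\varepsilon/2$ satisfies $nH(\tilde w)\le Cd\log(2n\beta X/(\alpha\varepsilon\delta))$.*

**Proof Sketch of Theorem 3.1.** As in Qiu et al. (2022), we convert a bound on the label distribution into a bound on the model. A Gaussian conditioned on an event of probability $\alpha$ has density $O(1/\alpha)$, so two responses usually differ by $\Omega(\alpha)$. A parameter error of $\varepsilon$ therefore forces $H\gtrsim\alpha^2\varepsilon^2$. See Appendix A.

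### 5.2 Analysis for Censored Dynamics

**Lemma 5.2 (Contrastive Identity).** *For every $x$ and every $A_0$,*

$$(D^2I+Q)A=J+D^2A_0,\qquad D^2I+Q=D^2\,\mathrm{Cov}(y\mid x,\,y\in S)\succeq\tfrac12D^4I.$$

**Lemma 5.3 (Transition Recovery).** *Suppose the pairs in Algorithm 1 are independent. Let $b=8\sqrt\kappa/\alpha^3$ and $\tau=Ck^2Le^{-k/(32\kappa)}$. With probability at least $0.98$ over the first two batches, $\|A-A_0\|\le b$ and*

$$\Pr_x\big(x\in S,\ \|\hat W(x)-W(x)\|>\tau\big)\le\tau.$$

**Proof Sketch of Theorem 4.1.** The process noise smooths $1_S$, so the Hermite expansion of $F$ decays geometrically whatever $S$ is. Subtracting the pilot makes this decay free of $d$, which keeps $\log d$ out of the degree $k$. Least squares recovers the values of $F$ on $S$. At most points the derivative of a polynomial is not much larger than its value, so the derivatives are recovered too. Lemma 5.2 shows that (2) is well conditioned. See Appendix B.

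**Proof Sketch of Theorem 4.2.** We choose $S$ from a random field of degree $\Theta(\log(1/\varepsilon))$ whose values at consecutive states are slightly correlated. Censoring then imitates a change in one entry of $A$. A majority polynomial makes this correlation almost constant over pairs of states, and the field has too many coefficients to be detected. See Appendix C.

## 6 Conclusion

A stable linear system can be identified with no information about the set that censors it, and the cost is $d^{\Theta(\log(1/\varepsilon))}$ observations. For the slopes of a scalar regression with overlap, ignorance of the set costs at most a logarithmic factor. Our results assume a fixed set and Gaussian noise of known covariance. The optimal dependence of the exponent on $\kappa$ and $\alpha$ remains open.

## Appendix A. Theoretical Analysis for Truncated Regression

### A.1 Proof of Lemma 5.1

Condition on the covariates and the unordered responses of a couple. Its two matchings have statistics $\pm z$ and probabilities $\sigma(\pm w^{*\top}z)$. Hence, for fixed $w$,

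$$\mathbb E\exp\big(\tfrac12[\mathcal L_n(w^*)-\mathcal L_n(w)]\big)=(1-H(w))^n\le e^{-nH(w)}.$$

Let $\mathcal N$ be a net of the ball $\|w\|\le\beta$ with radius $\rho=\alpha\varepsilon\delta/(6n\beta X^2)\le\varepsilon/2$ and size at most $(3\beta/\rho)^d$. By Markov's inequality and a union bound, with probability $1-\delta/2$ every $w\in\mathcal N$ satisfies

$$nH(w)\le\tfrac12[\mathcal L_n(w)-\mathcal L_n(w^*)]+\log(2|\mathcal N|/\delta).$$

Conditioning on survival multiplies second moments by at most $1/\alpha$, so Cauchy–Schwarz gives $\mathbb E\|z\|\le3\beta X^2/\alpha$. With probability $1-\delta/2$, the Lipschitz constant $\sum_i\|z_i\|$ of $\mathcal L_n$ is therefore at most $1/\rho$. The net point $\tilde w$ nearest to $\hat w$ then has $\mathcal L_n(\tilde w)\le\mathcal L_n(w^*)+2$, which proves the lemma. ∎

### A.2 Proof of Theorem 3.1

**Upper bound.** Comparing Hellinger and total variation distances, and using $\sigma'(t)\ge e^{-|t|}/4$, we get

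$$h^2(a,a^*)\ge\tfrac12(\sigma(a)-\sigma(a^*))^2\ge c\,e^{-2|a^*|}\min\{1,(a-a^*)^2\}.\tag{3}$$

Fix $w$ with $\|w-w^*\|\ge\varepsilon/2$, and let $v$ be the direction of $w-w^*$. Put $D(x)=\Pr(y\in S\mid x)$ and $\alpha_1=p\alpha/4$. An observed covariate has $D(x)<\alpha_1$ with probability at most $\alpha_1/\alpha=p/4$. So with probability at least $p/2$, the overlap event for $v$ holds and $D(x),D(x')\ge\alpha_1$.

Condition on such $x,x'$ and let $t=|y-y'|$. Each response has density at most $1/(\alpha_1\sqrt{2\pi})$, so $\Pr(t<\alpha_1/4)\le1/4$. With $t_0=\sqrt{2\log(16/\alpha_1)}$, each noise variable exceeds $t_0$ in absolute value with probability at most $1/8$. Thus $\alpha_1/4\le t\le R+2t_0$ with probability at least $1/2$. On this event,

$$e^{-2Rt}\min\{1,t^2\}\ge c\,e^{-6R^2}\alpha_1^2.$$

For $t\le1$ this follows from $2R\le1+R^2$. For $t>1$ it follows from $2Rt\le6R^2+t_0^2$.

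Since $|w^{*\top}z|\le Rt$ and $|(w-w^*)^\top z|\ge t\lambda\varepsilon/2$, inequality (3) gives

$$H(w)\ge c\,e^{-6R^2}p^3\lambda^2\alpha^2\varepsilon^2.$$

For the stated $n$, Lemma 5.1 then forces $\|\tilde w-w^*\|<\varepsilon/2$, and hence $\|\hat w-w^*\|\le\varepsilon$.

**Lower bound.** Let $S=[-3\alpha,3\alpha]$. For $\|w\|\le1/2$, let $D_w(x)$ be the survival probability under $w$. By the symmetry of $S$,

$$6\alpha e^{-1/2}\varphi(w^\top x)\le D_w(x)\le6\alpha\varphi(0).$$

Give the covariate a density proportional to $\varphi(x)/D_w(x)$. The observed covariate is then $N(0,I)$, which satisfies overlap with the stated constants. The displayed bounds give $\mathbb E\|x\|^2\le Cd$ and an overall survival probability of $1/\mathbb E_{N(0,I)}[1/D_w]\ge\alpha$.

Given $x$, the response follows an exponential family with natural parameter $w^\top x$ and variance at most $9\alpha^2$. The divergence between one observation under $w$ and under $w'$ is therefore at most $\frac92\alpha^2\|w-w'\|^2$. The ball of radius $5\varepsilon$ contains $2^d$ points at mutual distance at least $2.5\varepsilon$. Fano's inequality for these points gives the bound. ∎

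## Appendix B. Theoretical Analysis for Censored Dynamics

Throughout, $\Delta=A-A_0$, so that $r=\Delta x+\xi$. Define

$$N_0(x)=\mathbb E[s(y)\xi\mid x],\qquad M_0(x)=\mathbb E[s(y)(\xi\xi^\top-I)\mid x].$$

Bessel's inequality gives $\|N_0\|\le1$ and $\|M_0\|\le\sqrt2$. Expanding $r$ and differentiating $\varphi(y-Ax)$ under the integral gives

$$\begin{aligned}N&=D\Delta x+N_0,&\quad M&=M_0+N_0(\Delta x)^\top+\Delta xN_0^\top+D\Delta x(\Delta x)^\top,\\ \partial D&=N_0^\top A,&\quad\partial N&=D\Delta+\Delta xN_0^\top A+M_0A.\end{aligned}\tag{4}$$

### B.1 Lemmas

**Lemma B.1 (Thinning).** *The $3n$ pairs in Algorithm 1 are within total variation distance $0.01$ of independent stationary pairs.*

*Proof.* We have $A\Sigma A^\top=\Sigma-I\preceq(1-1/\kappa)\Sigma$, so $A^m\Sigma(A^m)^\top\preceq e^{-m/\kappa}\Sigma$. The mutual information between $x_0$ and $x_m$ is therefore at most $-\frac d2\log(1-e^{-m/\kappa})\le de^{-m/\kappa}$. By the chain rule and the Markov property, the divergence from the product law is at most $3nde^{-m/\kappa}$. Pinsker's inequality finishes the proof. ∎

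From now on the pairs are independent.

**Lemma B.2 (Pilot).** *With probability at least $0.99$, $\|\Delta\|\le b$. In that case $\mathbb E\|W\|^4\le\Gamma^4$ and $\mathbb E\|M\|^2\le\Gamma^4$, where $\Gamma=10\kappa b$.*

*Proof.* We have $-\Delta=\hat U\hat V^{-1}$, where $\hat U=\hat{\mathbb E}_1[s(x)s(y)\xi x^\top]$ and $\hat V=\hat{\mathbb E}_1[s(x)s(y)xx^\top]$. Every matrix $Z$ with $\|Z\|=1$ satisfies $\mathbb E(\xi^\top Zx)^2\le\kappa$, so $\|\mathbb E\hat U\|\le\sqrt\kappa$. Lemma D.1 gives $\mathbb E\hat V\succeq\frac12\alpha^3I$.

Both matrices have mean squared deviation at most $3\kappa^2d^2/n$. With probability $0.99$, therefore, $\|\hat U\|\le2\sqrt\kappa$ and $\hat V\succeq\frac14\alpha^3I$. This proves the first claim.

By (4), $\|W\|\le2\sqrt\kappa\|\Delta x\|+b+5\sqrt\kappa$ and $\|M\|\le(2+\|\Delta x\|)^2$. The second claim follows from $\mathbb E\|\Delta x\|^4\le3\kappa^2b^4$. ∎

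**Lemma B.3 (Low-Rank Approximation).** *If $\|\Delta\|\le b$, there is a polynomial map $F_k$ of degree at most $k$ such that $W_k=(F_k,\partial F_k)$ satisfies*

$$(\mathbb E\|W-W_k\|^2)^{1/2}\le\eta:=CL^2e^{-k/(8\kappa)}.$$

*Proof.* Split $\xi=\xi'+\xi''$ into independent $N(0,I/2)$ parts, and let $z=Ax+\xi'$. Define $g(z)=\mathbb E_{\xi''}[s(z+\xi'')(1,2\xi'')]$. Bessel's inequality gives $\|g\|^2\le3$. Since $\mathbb E[2\xi''\mid\xi]=\xi$, the map $G=(D,N_0)$ equals $\mathbb E[g(z)\mid x]$.

The covariances of $z$ and $\mathbb E[z\mid x]$ are $\Sigma-I/2$ and $\Sigma-I$. Every canonical correlation between $x$ and $z$ is therefore at most $(1-\frac1{2\kappa})^{1/2}\le e^{-1/(4\kappa)}$. In canonical coordinates, conditional expectation multiplies each Hermite polynomial by the corresponding product of correlations (Lemma D.3). So the degree-$j$ Hermite component $G_j=(D_j,N_{0,j})$ of $G$ satisfies

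$$\|G_j\|_{L^2}\le\sqrt3\,e^{-j/(4\kappa)}.$$

By (4), $F=\sum_jF^{(j)}$, where $F^{(j)}=G_j+(0,D_j\Delta x)$ has degree at most $j+1$. The Hermite recurrence gives $\mathbb E[\ell^2D_j^2]\le(2j+1)\,\mathbb E\ell^2\,\mathbb ED_j^2$ for every linear form $\ell(x)$. Summing over the rows of $\Delta$,

$$\|F^{(j)}\|_{L^2}\le\sqrt3\,\big(1+b\sqrt{\kappa(2j+1)}\big)e^{-j/(4\kappa)}.$$

Since $\Sigma\succeq I$, a polynomial map $P$ of degree at most $j+1$ satisfies $\mathbb E\|\partial P\|^2\le(j+1)\mathbb E\|P\|^2$. The series therefore converges together with its derivative. For $F_k=\sum_{j<k}F^{(j)}$, the error is at most

$$Cb\sqrt\kappa\sum_{j\ge k}(j+1)e^{-j/(4\kappa)}\le Cb\kappa^{5/2}e^{-k/(8\kappa)}\le\eta.\qquad∎$$

### B.2 Proof of Lemma 5.2

Substituting (4) into the definitions cancels every term that contains $\Delta x$. What remains is

$$Q=DM_0-N_0N_0^\top,\qquad J=D^2\Delta+QA.$$

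The second equation is the first claim. The first equation gives

$$D^2I+Q=D\,\mathbb E[s(y)\xi\xi^\top\mid x]-N_0N_0^\top=D^2\,\mathrm{Cov}(y\mid x,\,y\in S).$$

For a unit vector $v$, Lemma D.1 applied to $v^\top\xi$ gives $D\cdot\mathrm{Var}(v^\top y\mid x,\,y\in S)\ge D^3/2$. ∎

### B.3 Proof of Lemma 5.3

Condition on the event of Lemma B.2. The choice of $C_0$ ensures $\eta\le1$. Write $\|P\|_S^2=\mathbb E[s(x)\|P(x)\|^2]$.

**Values.** Let $P$ be a scalar polynomial of degree at most $k$. Since $\Pr(x\in S)\ge\alpha$, the Carbery–Wright inequality gives $\|P\|_S^2\ge\frac\alpha2(c\alpha/k)^{2k}\,\mathbb EP^2$. Hypercontractivity then gives

$$\mathbb EP^4\le\Lambda\|P\|_S^4,\qquad\Lambda=(Ck/\alpha)^{6k}.$$

Let $\phi$ be a basis of these polynomials that is orthonormal for $\|\cdot\|_S$. It has $d_k\le(d+1)^k$ entries, and $\mathbb E\|\phi\|^4\le d_k^2\Lambda$. The response $Y=s(y)(1,r)$ satisfies $\mathbb E[Y\mid x]=F(x)$ and $\mathbb E\|Y\|^4\le Cd^2\Gamma^4$.

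The least-squares solution is $\hat F=\hat U\hat V^{-1}\phi$, where now $\hat U=\hat{\mathbb E}_2[s(x)Y\phi^\top]$ and $\hat V=\hat{\mathbb E}_2[s(x)\phi\phi^\top]$. Let $U=\mathbb E\hat U$. Then $U\phi$ is the projection of $F$ in $\|\cdot\|_S$, so $\|U\|\le\Gamma$.

Our $n$ exceeds $Cd\,d_k^2\Lambda\Gamma^2/\eta^2$. By Chebyshev's inequality, with probability $0.99$ we have $\|\hat U-U\|\le\eta/4$ and $\|\hat V-I\|\le\eta/(4\Gamma)$. These imply $\|\hat U\hat V^{-1}-U\|\le\eta$. Also $U\phi-F_k$ is the projection of $F-F_k$. Therefore

$$\|\hat F-F_k\|_S\le2\eta.$$

**Derivatives.** Let $P=\hat F-F_k$. Markov's inequality, Lemma D.2 and Lemma B.3 give

$$\begin{aligned}\Pr(x\in S,\ \|P\|>\eta^{1/2})&\le4\eta,\\ \Pr(\|\partial P\|>\eta^{-1/4}\|P\|)&\le Ck^2\eta^{1/4},\\ \Pr(\|W-W_k\|>\eta^{1/2})&\le\eta.\end{aligned}$$

Every $x\in S$ outside these three events has $\|\hat W-W\|\le3\eta^{1/4}$. Both this error and the total probability of the three events are at most $\tau$. ∎

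### B.4 Proof of Theorem 4.1

Condition on the event of Lemma 5.3. The choice of $C_0$ ensures $\tau\le\alpha/4$. Let $\bar q=\mathbb E[\chi D^2]$, $\bar J=\mathbb E[\chi J]$ and $\bar Q=\mathbb E[\chi Q]$. By Lemma 5.2,

$$\bar J=\bar q\Delta+\bar QA.\tag{5}$$

**Curvature.** Since $L\ge1+2\Gamma/\sqrt\alpha$,

$$\Pr(x\in S,\ \chi=0)\le\tau+\Gamma^2/(L-1)^2\le\alpha/2.$$

Assumption 2.2 says that $\mathbb E[s(x)D]\ge\alpha$, so $\mathbb E[\chi D]\ge\alpha/2$. Lemma 5.2 and Jensen's inequality give

$$\bar qI+\bar Q\succeq\tfrac12\mathbb E[\chi D^4]\,I\succeq\tfrac{1}{32}\alpha^4I.\tag{6}$$

**Estimation error.** On the exceptional set of Lemma 5.3, use $\chi\|\hat W-W\|\le L+\|W\|$ and Cauchy–Schwarz. This gives

$$\mathbb E[\chi\|\hat W-W\|^2]\le\tau^2+\sqrt\tau\,(L+\Gamma)^2\le5L^2\sqrt\tau.$$

Given $x$, the summands of $\hat q,\hat J,\hat Q$ have means $\chi\hat D^2$, $\chi(\hat D\partial\hat N-\hat N\partial\hat D)$ and $\chi(\hat DM-\hat N\hat N^\top)$. These differ from $\chi D^2$, $\chi J$ and $\chi Q$, respectively, by at most

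$$\chi\|\hat W-W\|\,(2L+2\|W\|+\|M\|).$$

By Cauchy–Schwarz and Lemma B.2, each bias is at most $CL^3\tau^{1/4}$. Each summand has second moment at most $Cd^2L^6$. So with probability $0.99$ over the third batch,

$$\max\{|\hat q-\bar q|,\ \|\hat J-\bar J\|,\ \|\hat Q-\bar Q\|\}\le e_0:=CL^3(\tau^{1/4}+d/\sqrt n).$$

**Solving the equations.** We have $\tau^{1/4}\le C\sqrt k\,Le^{-k/(128\kappa)}$, and $L$ is polynomial in $\kappa/\alpha$. Sufficiently large $C_0,C_1$ therefore give $e_0\le\varepsilon\alpha^4/(128L)$. By (6), $\hat qI+\hat Q\succeq\frac1{64}\alpha^4I$. By (5),

$$(\hat qI+\hat Q)(\hat A-A)=(\hat J-\bar J)-(\hat q-\bar q)\Delta-(\hat Q-\bar Q)A.$$

Hence $\|\hat A-A\|\le64\alpha^{-4}e_0(1+b+\sqrt\kappa)\le\varepsilon$.

Including Lemma B.1, the failure probability is at most $0.04$. The algorithm reads at most $3n(m+1)$ states and solves linear systems of dimension at most $(d+1)^k$, which gives the stated complexity. ∎

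## Appendix C. Proof of Theorem 4.2

Notation in this appendix is local, and $C_\alpha$ denotes a constant that depends only on $\alpha$. Let $\theta=(1-\alpha)/16$, and choose $t_0\ge1$ with $\Pr(|N(0,2)|>t_0)\le\theta$. Let $k$ be the largest integer for which

$$\tau:=5^{-\ell}\ge44t_0^2\varepsilon/\theta^2,\qquad\text{where }\ell=2k-1.$$

For small $\varepsilon_0$, we have $\frac14\log(1/\varepsilon)\le k\le\log(1/\varepsilon)$.

### C.1 Two Systems

Let $m=\lfloor d/2\rfloor$ and write the state as $(u,v)\in\mathbb R^m\times\mathbb R^m$. If $d$ is odd, add a pure-noise coordinate that $S$ ignores. Define

$$A_\pm=\begin{pmatrix}0&0\\E_\pm&0\end{pmatrix},\qquad E_\pm=\mathrm{diag}(\pm2\varepsilon,0,1,\dots,1).$$

Both systems have $\Sigma\preceq2I$, and $\|A_+-A_-\|_{\rm op}=4\varepsilon$.

Pair the $u$-half of each state with the $v$-half of the next state. These pairs are independent with a common law $\gamma_\pm$, and $T$ states are determined by $n=T+1$ pairs. The laws $\gamma_\pm$ have the same marginals, and

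$$d\gamma_-/d\gamma_+=e^{-4\varepsilon u_1v_1}.$$

We first study a randomized experiment on one pair. It shows $u$ with probability $f(u)$ and, independently, shows $v$ with probability $g(v)$. Section C.4 converts it into censoring by a fixed set.

### C.2 A Nearly Constant Kernel

From coordinates $3,\dots,m$, form $\ell$ disjoint blocks of size $B=\lfloor(m-2)/\ell\rfloor$. For large $d_0$ we have $B\ge\sqrt d/5$, and so

$$\omega:=(243/B)^{k/2}\le d^{-k/6}\le d^{-\log(1/\varepsilon)/24}.\tag{7}$$

Let $z_j$ be the average of $\mathrm{sgn}(u_i)\,\mathrm{sgn}(v_i)$ over block $j$. For these coordinates, $u_i$ and $v_i$ have correlation $1/\sqrt2$, so each product has mean $\frac2\pi\arcsin(1/\sqrt2)=\frac12$. The variables $1-2z_j$ are thus independent, with mean $0$ and variance $3/B$. Define

$$\mathrm{Maj}(t)=\sum_{J\subseteq[\ell],\,|J|\ge k}\ \prod_{j\in J}t_j\prod_{j\notin J}(1-t_j),\qquad K(u,v)=\tau\,\mathrm{Maj}(2z).$$

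The polynomial $\mathrm{Maj}$ is multilinear. All its monomials have degree at least $k$, and its absolute coefficients sum to at most $3^\ell$. Also $1-\mathrm{Maj}(t)=\mathrm{Maj}(\mathbf 1-t)$. Therefore

$$\|K/\tau-1\|_{L^2}\le3^\ell(3/B)^{k/2}\le\omega.\tag{8}$$

As a polynomial in $z$, $\mathrm{Maj}(2z)$ has absolute coefficients summing to at most $5^\ell$. Write $\pi_I(u)=\prod_{i\in I}\mathrm{sgn}(u_i)$. Expanding the block averages gives

$$K(u,v)=\sum_Ic_I\,\pi_I(u)\pi_I(v),\qquad\nu:=\sum_I|c_I|\le1,\qquad|c_I|\le B^{-k}.$$

The functions $\pi_I$ are orthonormal under either marginal.

Fix $j_0$ with $4^{-j_0}\le\omega$. Let $\zeta=(\zeta_{j,I})$, for $1\le j\le j_0$, be a standard Gaussian vector, and set

$$h_j(u)=\sum_I\zeta_{j,I}|c_I|^{1/2}\pi_I(u),\qquad h_j'(v)=\sum_I\zeta_{j,I}\,\mathrm{sgn}(c_I)|c_I|^{1/2}\pi_I(v).$$

For fixed $u,v$, these are centered Gaussians with variance $\nu$ and covariance $K(u,v)$. Hence

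$$\mathbb E_\zeta[\sin h_j(u)\sin h_j'(v)]=e^{-\nu}\sinh K(u,v).\tag{9}$$

### C.3 Indistinguishability

Let $\mathbb I(u)=1\{|u_1|\le t_0\}$ and $a_j=\big((4\varepsilon)^je^\nu/(j!\sinh\tau)\big)^{1/2}$. Define

$$\Phi_\zeta(u)=\mathbb I(u)\sum_{j=1}^{j_0}a_ju_1^j\sin h_j(u),\qquad\Psi_\zeta(v)=\mathbb I(v)\sum_{j=1}^{j_0}a_jv_1^j\sin h_j'(v).$$

The choice of $\tau$ gives $\sum_ja_jt_0^j\le4t_0\sqrt{e\varepsilon/\tau}\le\theta$. Thus $|\Phi_\zeta|,|\Psi_\zeta|\le\theta$.

Put $f_0=(1-\theta)\mathbb I(u)$ and $g_0=(1-\theta)\mathbb I(v)$. We compare two laws for the outcome of the experiment:

- $P_0$ uses $\gamma_+$, with $f=f_0$ and $g=g_0$.
- $P_\zeta$ uses $\gamma_-$, with $f=f_0(1+\Phi_\zeta)$ and $g=g_0(1+\Psi_\zeta)$.

In both cases $(1-2\theta)\mathbb I\le f,g\le1$. Let

$$Z_\zeta=\mathbb I(u)\mathbb I(v)\big[e^{-4\varepsilon u_1v_1}(1+\Phi_\zeta)(1+\Psi_\zeta)-1\big].$$

Write $\mathbb E_+$ for expectation under $\gamma_+$. The relative deviation $\delta_\zeta=dP_\zeta/dP_0-1$ takes the following values.

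| Outcome | $\delta_\zeta$ |
|---|---|
| both shown | $Z_\zeta$ |
| only $u$ shown | $(\Phi_\zeta-\mathbb E_+[g_0Z_\zeta\mid u])\,/\,(1-\mathbb E_+[g_0\mid u])$ |
| only $v$ shown | $(\Psi_\zeta-\mathbb E_+[f_0Z_\zeta\mid v])\,/\,(1-\mathbb E_+[f_0\mid v])$ |
| neither shown | $\mathbb E_+[f_0g_0Z_\zeta-f_0\Phi_\zeta-g_0\Psi_\zeta]\,/\,\mathbb E_+[(1-f_0)(1-g_0)]$ |

Every denominator is at least $\theta^2$. So $\delta_\zeta$ is the image of $(\Phi_\zeta,\Psi_\zeta,Z_\zeta)$ under a fixed linear map $L^2(\gamma_+)^3\to L^2(P_0)$ of norm at most $C_\alpha$. We deduce three bounds.

*Size.* The three functions are bounded by an absolute constant, so $\|\delta_\zeta\|_{L^2}\le C_\alpha$.

*Mean.* We have $\mathbb E_\zeta\Phi_\zeta=\mathbb E_\zeta\Psi_\zeta=0$. By (9) and independence across $j$,

$$\mathbb E_\zeta[\Phi_\zeta\Psi_\zeta]=\mathbb I(u)\mathbb I(v)\,\frac{\sinh K}{\sinh\tau}\sum_{j=1}^{j_0}\frac{(4\varepsilon u_1v_1)^j}{j!}.$$

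Where the indicators equal one, $|4\varepsilon u_1v_1|\le1/4$, so the sum is within $\omega$ of $e^{4\varepsilon u_1v_1}-1$. Since $|K|\le1$, it follows that $|\mathbb E_\zeta Z_\zeta|\le C(|K/\tau-1|+\omega)$. By (8), $\|\mathbb E_\zeta\delta_\zeta\|_{L^2}\le C_\alpha\omega$.

*Lipschitz constant.* Orthonormality and $|c_I|\le B^{-k}$ show that $\zeta\mapsto h_j$ and $\zeta\mapsto h_j'$ are $B^{-k/2}$-Lipschitz into $L^2$. The same holds for $\Phi_\zeta$ and $\Psi_\zeta$, because $\sum_ja_jt_0^j\le1$. It holds for $Z_\zeta$ up to an absolute constant. So $\zeta\mapsto\delta_\zeta$ is $C_\alpha\omega$-Lipschitz.

We now use the second-moment method (Ingster and Suslina, 2003). Let $\zeta'$ be an independent copy of $\zeta$. For fixed $\zeta'$, the function $\zeta\mapsto\langle\delta_\zeta,\delta_{\zeta'}\rangle$ has mean and Lipschitz constant at most $C_\alpha\omega$. Gaussian concentration (Lemma D.3) gives

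$$1+\chi^2\big(\mathbb E_\zeta P_\zeta^{\otimes n}\,\big\|\,P_0^{\otimes n}\big)=\mathbb E(1+\langle\delta_\zeta,\delta_{\zeta'}\rangle)^n\le\mathbb E\,e^{n\langle\delta_\zeta,\delta_{\zeta'}\rangle}\le e^{C_\alpha(n\omega+n^2\omega^2)}.$$

Suppose $T\le d^{\log(1/\varepsilon)/25}$. By (7), $n\omega$ is arbitrarily small once $d_0$ is large. The two $n$-pair experiments are then within total variation distance $0.1$.

### C.4 From Random Selection to a Fixed Set

We replace the coin flips by a fine random partition, in the spirit of Daskalakis et al. (2018). Divide $\mathbb R$ into $M$ intervals of equal standard Gaussian mass, and let $\iota(t)$ be the index of the interval containing $t$. Draw $U_1,\dots,U_M,V_1,\dots,V_M$ independently and uniformly from $[0,1]$, and put

$$S=\{(u,v):U_{\iota(u_2)}<f(u),\ V_{\iota(v_2)}<g(v)\}.$$

A state is recorded exactly when both its halves pass their tests. The censored trajectory is therefore a function of the outcomes of the $n$ pairs. Except with probability $n^2/M$, no uniform variable is consulted twice. The outcomes can thus be coupled to those of the randomized experiment with failure probability at most $n^2/M$.

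As $M\to\infty$, with probability tending to one, at least a $1-3\theta$ fraction of the $U_i$, and of the $V_i$, lie below $1-2\theta$. Each half-state then fails its test with probability at most $4\theta$. Two consecutive states are both recorded with probability at least $1-16\theta=\alpha$, so Assumption 2.2 holds.

An estimator as in the theorem would therefore distinguish the two mixtures with advantage at least $1/3-o(1)$ as $M\to\infty$. Their total variation distance is at most $0.1+o(1)$, a contradiction. ∎

## Appendix D. Other Supporting Lemmas

**Lemma D.1.** *Let $Z$ have density at most $1/\sqrt{2\pi}$, and let $E$ be an event of probability $q$. Then $\mathbb E[1_E(Z-a)^2]\ge q^3/2$ for every $a\in\mathbb R$.*

*Proof.* We have $\Pr(E,\ |Z-a|>t)\ge q-t\sqrt{2/\pi}$. Integrating against $2t\,dt$ over $0\le t\le q\sqrt{\pi/2}$ gives $\pi q^3/6$. ∎

**Lemma D.2 (after Kane, 2014).** *Let $x\sim N(0,\Sigma)$ with $\Sigma\succeq I$, and let $P$ be a vector-valued polynomial of degree at most $k$. For every $t>0$,*

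$$\Pr(\|\partial P(x)\|>t\|P(x)\|)\le1536k^2/t.$$

*Proof.* First let $P$ be scalar, and let $x'$ be an independent copy of $x$. Put $p(\vartheta)=P(x\cos\vartheta+x'\sin\vartheta)$. Unless $p\equiv0$, it has the form $ae^{-ik\vartheta}\prod_j(e^{i\vartheta}-z_j)$ with at most $2k$ factors. Hence

$$|p'/p|\le k+\sum_j|e^{i\vartheta}-z_j|^{-1}.$$

If $t\ge2k$ and $|p'|>t|p|$, then $e^{i\vartheta}$ is within $4k/t$ of some $z_j$. For uniform $\vartheta$, this has probability at most $8k^2/t$. For each $\vartheta$, the pair $(p,p')$ has the law of $(P(x),\partial P(x)x')$. Therefore

$$\Pr(|\partial P(x)x'|>t|P(x)|)\le8k^2/t.\tag{10}$$

This bound is trivial when $t<2k$.

For vector-valued $P$, let $u$ be an independent standard Gaussian vector and $Z=u^\top\partial P(x)x'$. Given $x$, we have $\mathbb EZ^2\ge\|\partial P\|^2$ and $\mathbb EZ^4\le9(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $|Z|\ge\|\partial P\|/2$ with probability at least $1/16$. Also $|u^\top P|>3\|P\|$ has probability less than $1/32$.

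So whenever $\|\partial P\|>t\|P\|$, we have $|Z|>(t/6)|u^\top P|$ with conditional probability at least $1/32$. Applying (10) to $u^\top P$ finishes the proof. ∎

**Lemma D.3 (Standard Gaussian Facts).** *Let $P$ be a nonzero scalar polynomial of degree at most $k$ in a nondegenerate Gaussian vector.*

1. *(Carbery and Wright, 2001.) For every $t>0$, $\Pr(|P|\le t(\mathbb EP^2)^{1/2})\le Ckt^{1/k}$.*
2. *(Hypercontractivity; Janson, 1997.) $\mathbb EP^4\le9^k(\mathbb EP^2)^2$.*
3. *(Hermite identities; Janson, 1997.) The orthonormal Hermite polynomials satisfy $H_j'=\sqrt j\,H_{j-1}$ and $tH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$. If $X,Z$ are jointly Gaussian, standard, and have correlation $\rho$, then $\mathbb E[H_j(Z)\mid X]=\rho^jH_j(X)$.*
4. *(Concentration; Ledoux, 2001.) If $\psi$ is $a$-Lipschitz and $\zeta$ is a standard Gaussian vector, then $\mathbb Ee^{\psi(\zeta)}\le e^{\mathbb E\psi(\zeta)+a^2/2}$.*
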